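\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{A Short Proof of the Convergence Rate of Alternating Minimization
for Rank One Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Olshevsky showed that alternating minimization completes a positive
rank-one $n\times n$ matrix at an asymptotic rate below
$1-b^{12}/(n(n-1)\Delta)$, where the factors have entries in $[b,1/b]$ and
the revealed entries form a connected graph of maximum degree $\Delta$. We
give a short proof from first principles, by showing that each iteration
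removes a definite fraction of the squared error. The proof improves
$b^{12}$ to $b^{8}$. It also gives a polynomial convergence time for every
accuracy, which Liu and Olshevsky left open.
\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{I}{n} matrix completion, one is shown the entries of a low
rank matrix $M\in\mathbb{R}^{n\times n}$ at a set of positions $\E$ and is
asked for the others. Convex relaxation solves the problem under suitable
conditions \cite{candes}. A cheaper method is alternating minimization,
which stores two thin factors and refits each in turn by least squares. Its
standard analysis \cite{jain} needs an incoherent matrix, a random set $\E$,
and a good starting point.

For positive matrices of rank one, Gamarnik and Misra \cite{gamarnik}
analyzed the method with a deterministic $\E$ and no warm start. They
observed that the rescaled iterates follow a consensus process, and they
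deduced a polynomial convergence time when $\E$ forms a graph of bounded
degree and logarithmic diameter. Liu and Olshevsky \cite{liu} then bounded
the asymptotic rate on every connected graph. Their theorem is the subject
of this paper. We know of no earlier proof of it other than theirs.

Related results concern other algorithms and objectives. Gradient descent
solves symmetric rank-one completion in polynomial time on connected
non-bipartite graphs \cite{ma}. Spurious local minima of an $\ell_1$
objective are ruled out in \cite{fattahi}, by means of descent directions
which, like ours, depend on the ratios of the current factors to the true
ones. A filtered variant of alternating minimization for corrupted entries
is studied in \cite{maolshevsky}. For Sinkhorn's algorithm, another
alternating method on a bipartite graph, \cite{qu} gives a global linear
rate in terms of algebraic connectivity.

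\subsection{Alternating Minimization for a Rank-one Matrix}

Let $M=\alpha\beta^T$ with $\alpha,\beta\in\mathbb{R}^n$ and $n\ge2$. The
bipartite graph $\G$ has a vertex for each row and for each column. Row $i$
is joined to column $j$, written $i\sim j$, when $(i,j)\in\E$. We write
$\Delta$ for its maximum degree. For $n\times n$ matrices $A,B$, put
\[
\langle A,B\rangle=\sum_{(i,j)\in\E}A_{ij}B_{ij},\qquad
\|A\|=\langle A,A\rangle^{1/2}.
\]
Thus $\|\cdot\|$ sees only the revealed entries, and the cost to be
minimized is $\|xy^T-M\|^2$. The algorithm, under the name given to it in
\cite{gamarnik}, is the following.

\begin{algorithm}[h]
\caption{Vertex Least Squares (VLS)}
\begin{algorithmic}[1]
\STATE Choose $x_0,y_0\in\mathbb{R}^n$
\FOR{$t=0,1,2,\ldots$}
\STATE $x_{t+1}=\arg\min_{x\in\mathbb{R}^n}\|x\,y_t^T-M\|^2$
\STATE $y_{t+1}=\arg\min_{y\in\mathbb{R}^n}\|x_{t+1}\,y^T-M\|^2$
\ENDFOR
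\end{algorithmic}
\end{algorithm}

Throughout the paper we make the assumptions of \cite{liu}. For some
$0<b\le1$:

(a) the graph $\G$ is connected;

(b) all entries of $\alpha$ and $\beta$ lie in $[b,1/b]$;

(c) all entries of $x_0$ and $y_0$ lie in $[b,1/b]$.

Progress is measured by the vector $u_t$ with entries
$u_{i,t}=x_{i,t}/\alpha_i$. We will prove that it has a limit $u^*$, a
multiple of the all-ones vector $\mathbf{1}$. The asymptotic convergence
rate is
\[
\gamma_{\rm asym}=\sup\ \limsup_{t\to\infty}
\left(\frac{\|u_t-u^*\|_2}{\|u_0-u^*\|_2}\right)^{1/t},
\]
where the supremum is over the initializations for which $u_0$ is not a
multiple of $\mathbf{1}$.

\begin{theorem}[Main theorem of \cite{liu}]\label{thm:LO}
Under assumptions (a)--(c),
\[
\gamma_{\rm asym}<1-\frac{b^{12}}{n(n-1)\Delta}<1-\frac{b^{12}}{n^3}.
\]
\end{theorem}

\subsection{Contributions and Outline}

The proof in \cite{liu} writes $u_{t+1}=P_tu_t$ with reversible stochastic
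matrices $P_t$. It invokes a consensus theorem to obtain a limit $P$, and it
passes from the products of the $P_t$ to the spectrum of $P$ through the
joint spectral radius. It then bounds the second eigenvalue by a variational
formula and a cut inequality, and the smallest eigenvalue by Gershgorin's
theorem.

We need none of these steps. Exact minimization over $x$ does at least as
well as any trial vector, and we write down one trial vector that lowers the
cost by a definite fraction. The tools are Pythagoras' theorem and the
Cauchy--Schwarz inequality, and no outside result is invoked. Because the
estimate holds at every iteration, it also answers the question in
\cite{liu} of whether some Lyapunov function gives a polynomial convergence
time: the cost itself does.

Several ingredients are known. Lemma~\ref{lem:nested} is due to
\cite{gamarnik}. Lemma~\ref{lem:path} is the usual path argument for
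spectral gaps \cite{landau}, and a similar telescoping step occurs in
\cite{liu}. Bounding the decrease of a cost by a multiple of its value goes
back to Polyak \cite{polyak}, and comparing an exact block update with a
trial step is standard \cite{beck}. What we add is the choice of trial
vector in Lemma~\ref{lem:descent}, together with the exact identity
(\ref{eq:inner}) that makes it work far from the solution.

Section~II proves the one-step estimate. Section~III deduces
Theorem~\ref{thm:LO} in a stronger form, and then the convergence time.
Section~IV concludes.

\section{The Cost as a Lyapunov Function}

In this section we show that the residual $R_t=x_ty_t^T-M$ contracts. Let
$d$ be the largest distance in $\G$ between two row vertices, and set
\[
\delta=\frac{4b^8}{d\,|\E|}.
\]
A shortest path between two rows visits at most $n$ rows, so
$2\le d\le 2(n-1)$. Also $3\le|\E|\le n\Delta$. Hence
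\begin{equation}\label{eq:delta}
\frac{2b^8}{n(n-1)\Delta}\le\delta<1 .
\end{equation}

Solving the two least squares problems in VLS gives
\begin{equation}\label{eq:update}
x_{i,t+1}=\frac{\sum_{j:i\sim j}M_{ij}\,y_{j,t}}{\sum_{j:i\sim j}y_{j,t}^2},
\qquad
y_{j,t+1}=\frac{\sum_{i:i\sim j}M_{ij}\,x_{i,t+1}}{\sum_{i:i\sim j}x_{i,t+1}^2},
\end{equation}
so all iterates are positive. Alongside $u_{i,t}=x_{i,t}/\alpha_i$ we use
$w_{j,t}=\beta_j/y_{j,t}$. For all $i$ and $j$,
\begin{equation}\label{eq:residual}
R_{ij,t}=\alpha_i\,y_{j,t}\,(u_{i,t}-w_{j,t})
        =\frac{M_{ij}}{w_{j,t}}\,(u_{i,t}-w_{j,t}).
\end{equation}
Let $\ell_t$ and $h_t$ be the lowest and highest entries of $u_t$, and let
$I_t=[\ell_t,h_t]$.

\begin{lemma}\label{lem:nested}
We have $[b^2,b^{-2}]\supseteq I_1\supseteq I_2\supseteq\cdots$, and
$w_{j,t}\in I_t$ for all $j$ and all $t\ge1$.
\end{lemma}

\begin{proof}
In terms of $u$ and $w$, the updates (\ref{eq:update}) read
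\[
u_{i,t+1}=\frac{\sum_{j:i\sim j}y_{j,t}^2\,w_{j,t}}{\sum_{j:i\sim j}y_{j,t}^2}
\quad(t\ge0),\qquad
w_{j,t}=\frac{\sum_{i:i\sim j}\alpha_ix_{i,t}\,u_{i,t}}{\sum_{i:i\sim j}\alpha_ix_{i,t}}
\quad(t\ge1).
\]
So in the sequence $w_0,u_1,w_1,u_2,\ldots$ the entries of each vector are
weighted averages of the entries of the one before. The entries of $w_0$ lie
in $[b^2,b^{-2}]$.
\end{proof}

Next, connectivity lets the residual control the length of $I_t$.

\begin{lemma}\label{lem:path}
For $t\ge1$, we have $h_t-\ell_t\le b^{-2}h_t\sqrt d\,\|R_t\|$.
\end{lemma}

\begin{proof}
By (\ref{eq:residual}) and $w_{j,t}\le h_t$, we have
$|u_{i,t}-w_{j,t}|\le b^{-2}h_t|R_{ij,t}|$. Sum this over the edges of a
shortest path from a row with $u_{i,t}=\ell_t$ to a row with $u_{i,t}=h_t$.
The left sides add up to at least $h_t-\ell_t$. The path has at most $d$
edges, so by Cauchy--Schwarz the terms $|R_{ij,t}|$ add up to at most
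$\sqrt d\,\|R_t\|$.
\end{proof}

We can now prove the one-step estimate.

\begin{lemma}\label{lem:descent}
For $t\ge1$, we have
$\|R_{t+1}\|^2\le\bigl(1-\delta\,\ell_t^2/h_t^2\bigr)\|R_t\|^2$.
\end{lemma}

\begin{proof}
Drop the index $t$. Let $c=(\ell+h)/2$ and define
\[
W_{ij}=(u_i-c)\,x_iy_j .
\]
For $s\in\mathbb{R}$, replacing each $x_i$ by the trial value
$x_i-s(u_i-c)x_i$ changes the residual to $R-sW$. The update of $x$ does at
least as well, and the update of $y$ cannot raise the cost. Therefore
\begin{equation}\label{eq:trial}
\|R_{t+1}\|^2\le\|R\|^2-2s\langle R,W\rangle+s^2\|W\|^2 .
\end{equation}

Since $t\ge1$, the vector $y$ is the least squares fit for $x$, which means
that
\begin{equation}\label{eq:normal}
\langle R,xz^T\rangle=0\quad\text{for every }z\in\mathbb{R}^n .
\end{equation}
Multiplying (\ref{eq:residual}) by $u_i$ gives
$u_iR_{ij}=(u_i-w_j)x_iy_j$. Thus $W_{ij}=u_iR_{ij}+x_iz_j$ with
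$z_j=(w_j-c)y_j$, and (\ref{eq:normal}) yields
\begin{equation}\label{eq:inner}
\langle R,W\rangle=\sum_{(i,j)\in\E}u_iR_{ij}^2\ \ge\ \ell\,\|R\|^2 .
\end{equation}

Taking $z=y$ in (\ref{eq:normal}) gives $\|M\|^2=\|xy^T\|^2+\|R\|^2$, so
$\|xy^T\|\le\|M\|\le b^{-2}\sqrt{|\E|}$. By Lemma~\ref{lem:path},
\begin{equation}\label{eq:size}
\|W\|\le\frac{h-\ell}{2}\,\|xy^T\|
\le\frac{h\sqrt{d\,|\E|}}{2b^4}\,\|R\|
=\frac{h}{\sqrt\delta}\,\|R\| .
\end{equation}
For $s>0$, (\ref{eq:inner}) and (\ref{eq:size}) bound the right side of
(\ref{eq:trial}) by $(1-2s\ell+s^2h^2/\delta)\|R\|^2$. Take
$s=\delta\ell/h^2$.
\end{proof}

\section{Upper bounds on the convergence rate and time}

Our main result comes from using Lemma~\ref{lem:descent} twice, first for
convergence and then for its rate. It contains Theorem~\ref{thm:LO}, because
$b^8\ge b^{12}$ and $n(n-1)\Delta<n^3$.

\begin{theorem}\label{thm:main}
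Under assumptions (a)--(c), $u_t$ converges to a multiple $u^*$ of
$\mathbf{1}$, and
\[
\gamma_{\rm asym}\le\sqrt{1-\delta}<1-\frac{b^{8}}{n(n-1)\Delta}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nested}, $\ell_t/h_t\ge\ell_1/h_1>0$ for $t\ge1$, so
Lemma~\ref{lem:descent} gives $\|R_t\|\to0$. By Lemma~\ref{lem:path}, the
nested intervals $I_t$ then shrink to a point $c^*>0$. With
$u^*=c^*\mathbf{1}$, the same lemma gives
\begin{equation}\label{eq:distance}
\|u_t-u^*\|_2\le\sqrt n\,(h_t-\ell_t)\le b^{-2}h_1\sqrt{nd}\,\|R_t\| .
\end{equation}
We now know that $\ell_t/h_t\to1$. The factors in Lemma~\ref{lem:descent}
therefore tend to $1-\delta$, and so
$\limsup_t\|R_t\|^{1/t}\le\sqrt{1-\delta}$. This holds for every
initialization, and constants disappear under the $t$-th root, so
(\ref{eq:distance}) gives $\gamma_{\rm asym}\le\sqrt{1-\delta}$. Finally,
$\sqrt{1-\delta}<1-\delta/2$, and (\ref{eq:delta}) finishes the proof.
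\end{proof}

\noindent{\em Remark:} Assumption (c) served only to keep the iterates
positive and to place $I_1$ inside $[b^2,b^{-2}]$. The latter fact was not
needed above, so Theorem~\ref{thm:main} holds for all positive
initializations. If we do use it, we get a bound at every finite time. We
compare with $u_1$ rather than $u_0$, since VLS never reads $x_0$.

\begin{corollary}\label{cor:time}
Under assumptions (a)--(c), for all $t\ge1$,
\[
\|u_t-u^*\|_2\le\frac{2\sqrt{nd\,|\E|}}{b^{8}}\,
\exp\!\left(-\frac{b^{16}(t-1)}{n(n-1)\Delta}\right)\|u_1-u^*\|_2 .
\]
Consequently, for every $\epsilon\in(0,1)$, after
$O\bigl(b^{-16}n^2\Delta\log\frac{n}{b\epsilon}\bigr)$ iterations we have
$\|u_t-u^*\|_2\le\epsilon\|u_1-u^*\|_2$, and
$|x_{i,t}y_{j,t}-M_{ij}|\le\epsilon$ for all $i,j$, revealed or not.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:nested} gives $\ell_t/h_t\ge b^4$, so
$\|R_t\|\le e^{-b^8\delta(t-1)/2}\|R_1\|$ by Lemma~\ref{lem:descent}. By
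(\ref{eq:residual}) and Lemma~\ref{lem:nested}, for all $i,j$ and $t\ge1$,
\begin{equation}\label{eq:entry}
|R_{ij,t}|\le b^{-4}(h_t-\ell_t)\le2b^{-4}\|u_t-u^*\|_2 .
\end{equation}
In particular, $\|R_1\|\le2b^{-4}\sqrt{|\E|}\,\|u_1-u^*\|_2$. Substituting
these bounds into (\ref{eq:distance}), and using $h_1\le b^{-2}$ and
(\ref{eq:delta}), proves the first claim. The second follows from the first,
from (\ref{eq:entry}), and from $\|u_1-u^*\|_2\le b^{-2}\sqrt n$.
\end{proof}

\section{CONCLUSIONS}

A single inequality for the least squares cost gives the convergence of
alternating minimization, the rate bound of Liu and Olshevsky with $b^8$ in
place of $b^{12}$, and a polynomial convergence time on every connected
graph. The finite-time bound has $b^{16}$ where the asymptotic one has
$b^8$, and we do not know whether this loss is necessary. The argument
relies on positivity and on the scalar ratios $u_{i,t}$ and $w_{j,t}$, so it
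does not cover matrices of higher rank.

\end{document}
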